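# A Sum-of-Squares Proof of Spectral Clustering for an Augmentation Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Rees and Greif on block diagonal augmentation preconditioning. The theorem applies to nonsingular symmetric saddle point matrices with a positive semi-definite (1,1) block and a zero (2,2) block, and to any symmetric positive definite weight matrix. We write the sum and the difference of the preconditioner and the saddle point matrix as sums of squares. This confines the preconditioned spectrum to $[-1,1]$, and the equality cases are the eigenspaces of $\pm1$. One orthogonality relation then shows that the other eigenvalues are negative and yields the reduced eigenvalue problem that they satisfy.

## 1 Introduction

Much of the work in an interior point method goes into solving linear systems. For a convex quadratic program

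$$\min_x\ \tfrac12 x^THx+c^Tx\qquad\text{subject to}\qquad Ax=b,\quad x\ge 0,$$

with $n$ variables and $m<n$ independent equality constraints, each Newton step involves a saddle point matrix

$$\mathcal A=\begin{pmatrix}G&A^T\\A&0\end{pmatrix}.\tag{1}$$

Here $G$ is the sum of $H$ and a diagonal barrier term, and it is often nearly singular in the final steps. Rees and Greif [9] take advantage of this by using the preconditioner

$$\mathcal M=\begin{pmatrix}G+A^TW^{-1}A&0\\0&W\end{pmatrix},\tag{2}$$

with a symmetric positive definite weight matrix $W$. Their main result [9, Theorem 1] assumes that $\mathcal A$ is nonsingular and that $G$ is symmetric positive semi-definite with nullity $p$. It states that $\mathcal M^{-1}\mathcal A$ has the eigenvalues $1$ and $-1$ with multiplicities $n$ and $p$, and with explicit eigenvectors. The other eigenvalues belong to $(-1,0)$ and solve an explicit $m\times m$ generalized eigenvalue problem.

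In this paper we prove the whole theorem, under the same assumptions, by completing the square in the quadratic forms of $\mathcal M-\mathcal A$ and $\mathcal M+\mathcal A$. The eigenvectors and exact multiplicities of $\pm1$ can then be read off. We need neither a transformation of the block system nor a quadratic eigenvalue problem.

The closest earlier work is that of Greif and Schötzau [5], who established the multiplicities and the interval $(-1,0)$. Rees and Greif added the reduced problem, using a null space decomposition modeled on that of Keller, Gould and Wathen [7]. We use the same decomposition in our last step. For the special case $p=m$, Bradley [2, Theorem 2.2] verifies a full set of eigenvectors directly, and Bradley and Greif [3] locate the eigenvalues by means of projectors and eigenvalue bounds.

Other forms of augmentation have also been studied. Golub, Greif and Varah [4] analyze a related preconditioner with a Schur complement in the (2,2) block, and [1] surveys the area. Completing the square in a constraint and its multiplier is a classical device of the augmented Lagrangian method of Hestenes [6] and Powell [8]. Our contribution is its use in proving this theorem, which we have not seen elsewhere.

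Section 2 contains the two identities and the proof. Section 3 compares the argument with earlier ones, and Section 4 gives concluding remarks.

## 2 The Sum-of-Squares Approach

All matrices are real, and the assumptions are those of [9]. The $n\times n$ matrix $G$ is symmetric positive semi-definite with nullity $p$. The matrix $A$ is $m\times n$ of rank $m<n$, the weight $W$ is symmetric positive definite, and $\mathcal A$ is nonsingular.

If $Gx=0$ and $Ax=0$, then $(x,0)$ is a null vector of $\mathcal A$, so $x=0$. Hence $G$ is positive definite on the null space of $A$, and $\mathcal M$ is positive definite.

We use two textbook facts. First, the null space of a symmetric positive semi-definite matrix is the zero set of its quadratic form. Second, the spectral theorem applies to $\mathcal M^{-1}\mathcal A$, which is self-adjoint in the inner product $u^T\mathcal Mv$. Thus this matrix is diagonalizable with real eigenvalues, and eigenvectors for distinct eigenvalues are $\mathcal M$-orthogonal.

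### 2.1 Two Identities

For $w\in\mathbb R^m$ write $\|w\|^2=w^TW^{-1}w$. For $v=(x,y)$, definitions (1) and (2) give

$$v^T\mathcal Mv=x^TGx+\|Ax\|^2+\|Wy\|^2,\qquad v^T\mathcal Av=x^TGx+2y^TAx.$$

Subtracting and adding, we obtain

$$v^T(\mathcal M-\mathcal A)v=\|Ax-Wy\|^2,\tag{3}$$

$$v^T(\mathcal M+\mathcal A)v=\|Ax+Wy\|^2+2x^TGx.\tag{4}$$

In particular, both $\mathcal M-\mathcal A$ and $\mathcal M+\mathcal A$ are positive semi-definite.

### 2.2 The Spectral Clustering Theorem

Let $A^T=QR$, where $Q$ is $n\times m$ with orthonormal columns and $R$ is $m\times m$ and nonsingular. Let the columns of $Z$ be an orthonormal basis of the null space of $A$, and set $C=Z^TGQ$. As noted above, $Z^TGZ$ is positive definite. Every $x\in\mathbb R^n$ has a unique representation $x=Zx_z+Qx_q$, and then $Ax=R^Tx_q$.

**Theorem 1** (Rees and Greif [9]). *Under the assumptions at the beginning of Section 2, the following hold for $\mathcal M^{-1}\mathcal A$.*

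*(i) The eigenvalue $1$ has multiplicity exactly $n$. Its eigenspace consists of the vectors*

$$(x,\ W^{-1}Ax)=(Zx_z+Qx_q,\ W^{-1}R^Tx_q),\qquad x\in\mathbb R^n.$$

*(ii) The eigenvalue $-1$ has multiplicity exactly $p$. Its eigenspace consists of the vectors*

$$(x,\ -W^{-1}Ax)=(Zx_z+Qx_q,\ -W^{-1}R^Tx_q),\qquad Gx=0.$$

*(iii) The other $m-p$ eigenvalues belong to $(-1,0)$. If $\lambda$ is one of them, with eigenvector $(x,y)$, then $x_q\neq0$ and*

$$RW^{-1}R^Tx_q=\lambda\left[C^T(Z^TGZ)^{-1}C-Q^TGQ-RW^{-1}R^T\right]x_q.\tag{5}$$

*Proof.* If $\mathcal Av=\lambda\mathcal Mv$ with $v\ne0$, then (3) and (4) give $(1\mp\lambda)\,v^T\mathcal Mv\ge0$, so $-1\le\lambda\le1$. The eigenspaces of $1$ and $-1$ are the null spaces of $\mathcal M-\mathcal A$ and $\mathcal M+\mathcal A$, that is, the zero sets of (3) and (4). The first is given by $Wy=Ax$, and the second by $Wy=-Ax$ and $Gx=0$. This proves (i) and (ii).

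Now let $(x,y)$ be an eigenvector with eigenvalue $\lambda\neq1$. By (i) it is $\mathcal M$-orthogonal to $(u,W^{-1}Au)$ for every $u\in\mathbb R^n$, which means that

$$(G+A^TW^{-1}A)x+A^Ty=0.\tag{6}$$

Since $A^T$ is injective, $x\ne0$. The second block row of the eigenvalue equation is $Ax=\lambda Wy$. Together with (6) it gives

$$\lambda\,y^TWy=x^TA^Ty=-x^T(G+A^TW^{-1}A)x<0,$$

so $\lambda<0$.

Multiplying (6) by $Z^T$ gives $x_z=-(Z^TGZ)^{-1}Cx_q$, and therefore $x_q\neq0$. Multiplying (6) by $Q^T$ then gives

$$Ry=\left[C^T(Z^TGZ)^{-1}C-Q^TGQ-RW^{-1}R^T\right]x_q.\tag{7}$$

Thus (5) is the equation $Ax=\lambda Wy$ multiplied by $RW^{-1}$. □

Equation (5) is equation (8) of the report [9], with a misprinted $x_q$ inside the bracket removed.

The proof also shows that the reduced problem has no extraneous eigenvalues. On the subspace defined by (6), the formula for $x_z$ and equation (7) express $(x,y)$ as a linear function of $x_q$. Hence $m$ independent eigenvectors with $\lambda\neq1$ give $m$ independent eigenvectors of (5). Since $RW^{-1}R^T$ is nonsingular, (5) has at most $m$ eigenvalues, counted with multiplicity. Its eigenvalues are therefore exactly the $m$ negative eigenvalues of $\mathcal M^{-1}\mathcal A$, including the $p$ copies of $-1$.

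## 3 Comparison with Earlier Proofs

The proof in [9] transforms both matrices to $3\times3$ block form. It substitutes $\lambda=1$ and $\lambda=-1$, exhibits three families of eigenvectors, and eliminates two block unknowns to reach (5). For the interval $(-1,0)$ it cites [5, Theorem 2.2].

The shortest earlier route known to us for general $p$ is the elimination argument of Greif and Schötzau [5]; see also [9, Section 2.1] with $k=0$. After excluding $\lambda=0$, one substitutes $y=\lambda^{-1}W^{-1}Ax$ into the first block row and obtains the quadratic eigenvalue problem

$$\lambda(\lambda-1)Gx+(\lambda^2-1)A^TW^{-1}Ax=0.$$

The cases $\lambda=1$ and $Gx=0$ are examined separately. In the remaining case one passes to the auxiliary problem $A^TW^{-1}Ax=\mu Gx$, checks that $\mu>0$, and returns to $\lambda$ through $\lambda=-\mu/(1+\mu)$. The auxiliary problem is $n\times n$, so the reduction to (5) still has to follow.

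Our proof dispenses with the transformed system, the quadratic problem and its cases, the auxiliary problem, and the change of eigenvalue parameter. Identities (3) and (4) do not involve $\lambda$, and they deliver the bound $|\lambda|\le1$, both eigenspaces and both exact multiplicities together. Relation (6) is also free of $\lambda$. Combined with the second block row, it gives both the sign of the other eigenvalues and the reduced problem. The one elimination that we retain from [9] is the solve for $x_z$, which produces the factor $(Z^TGZ)^{-1}$ in the statement itself.

## 4 Conclusions

For a nonsingular saddle point matrix (1) with $G$ symmetric positive semi-definite, and any symmetric positive definite weight, the theorem of Rees and Greif follows from two completed squares and one orthogonality relation. The squares also explain why the two clusters behave differently. The matrix $G$ cancels in (3), so the eigenspace of $1$ does not depend on it. It survives in (4) as the term $2x^TGx$, so each dimension of its null space contributes exactly one eigenvalue $-1$.

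## References

[1] M. Benzi, G. H. Golub, and J. Liesen. Numerical solution of saddle point problems. *Acta Numerica*, 14:1–137, 2005.

[2] S. Bradley. Ideal preconditioners for saddle point systems with a rank-deficient leading block. arXiv:1807.08590, 2018.

[3] S. Bradley and C. Greif. Augmentation-based preconditioners for saddle-point systems with singular leading blocks. *Electron. Trans. Numer. Anal.*, 60:221–237, 2024. Preprint version: arXiv:2206.13624, Section 2.3.

[4] G. H. Golub, C. Greif, and J. M. Varah. An algebraic analysis of a block diagonal preconditioner for saddle point systems. *SIAM J. Matrix Anal. Appl.*, 27(3):779–792, 2006.

[5] C. Greif and D. Schötzau. Preconditioners for saddle point linear systems with highly singular (1,1) blocks. *Electron. Trans. Numer. Anal.*, 22:114–121, 2006.

[6] M. R. Hestenes. Multiplier and gradient methods. *J. Optim. Theory Appl.*, 4:303–320, 1969.

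[7] C. Keller, N. I. M. Gould, and A. J. Wathen. Constraint preconditioning for indefinite linear systems. *SIAM J. Matrix Anal. Appl.*, 21(4):1300–1317, 2000.

[8] M. J. D. Powell. A method for nonlinear constraints in minimization problems. In R. Fletcher, editor, *Optimization*, pages 283–298. Academic Press, London, 1969.

[9] T. Rees and C. Greif. A preconditioner for linear systems arising from interior-point optimization methods. Technical Report TR-2006-16, Department of Computer Science, University of British Columbia, 2006.
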